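# A Sharp Threshold for Structure Over-Specification in Multi-Source Weak Supervision Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Data programming builds training labels by fitting a latent-variable label model to the votes of $m$ labeling functions (LFs). Adding plausible dependencies to this model has been observed to make the labels worse, and it has remained open why and when this happens. We show that the effect is governed by two quantities: the number $M$ of modeled dependencies, and the KL divergence $K$ that remains between the data and the model. For informative LFs, models of bounded order and width, and otherwise arbitrary data, maximum likelihood mislabels an $O((K+1)/m)$ fraction of points as long as $(K+1)(m+M)\le cm^2$. The rate and the threshold are optimal up to constants among all methods. Past the threshold, over-specification can destroy the labels. We give nearly conditionally independent data on which every regular dependency graph of large enough degree drives maximum likelihood to chance level, even with unlimited data. Every modeled dependency is real, yet ignoring all of them yields exactly the Bayes posterior.

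## 1 Introduction

In data programming, users replace manual annotation with noisy heuristics called labeling functions (Ratner et al., 2016). A factor graph over the LF votes and the unobserved class is fit to unlabeled data, and its posterior supervises a downstream classifier. LFs are rarely independent given the class, so the user must decide which dependencies to put in the graph.

Rühling Cachay, Boecking and Dubrawski (2021) found that this decision can go wrong in an unexpected direction. They modeled dependencies that were meaningful and supported by the true labels, and downstream performance fell as more were added. They asked for a precise theoretical reason, and for a description of the settings in which modeling structure helps.

Additional parameters cost samples, but that cost vanishes as unlabeled data accumulate. We identify a cost that does not vanish. Dependency factors can explain why LFs agree without using the latent variable. The likelihood is then free to spend that variable on whatever the model still gets wrong.

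**Contributions** We determine when this happens, up to constant factors.

1. We bound the label error of maximum likelihood under arbitrary misspecification and arbitrary higher-order dependency factors (Theorem 1). The bound tolerates a misfit of order $m^2/(m+M)$ nats.
2. We show that no method tolerates more, or attains a better rate (Theorem 2).
3. We show that, on a fixed data distribution, adding real dependencies moves the error from $e^{-\Omega(m)}$ to essentially $1/2$ at the predicted scale (Theorem 3). This holds for the standard Ising label model and for the factors of Rühling Cachay et al.

## 2 Related Work

**Data programming** The conditionally independent label model goes back to Dawid & Skene (1979). Ratner et al. (2016) added label-dependent factors, and Ratner et al. (2019) and Fu et al. (2020) gave moment estimators for a known graph. Balasubramanian et al. (2026) show that an Ising label model with the true parameters can beat the independent model by a constant as $m\to\infty$. Theorem 3 is a separation in the opposite direction, for fitted models.

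**Structure learning** Bach et al. (2017) and Varma et al. (2019) recover the dependency graph without labels, assuming that the data follow a sparse model. Theorem 1 needs only an approximate model, and it allows the structure to be chosen from the data.

**Model misspecification** Misspecified maximum likelihood converges to a KL projection (White, 1982). The projection can be a poor classifier (Cozman et al., 2003), and latent class estimates can be sensitive to the assumed dependence (Albert & Dodd, 2004). In weak supervision, Rühling Cachay et al. (2021) bound the excess risk by an $\ell_1$ distance between parameter vectors, which is informative only while that distance is $O(1)$. Fu et al. (2020) carry misspecification as an additive KL term. Chen et al. (2021) bound the bias of the independent model when each LF has at most one unmodeled dependency. These results do not describe how the tolerable misspecification depends on the size of the fitted structure. We credit proof techniques where they are used.

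## 3 Problem setup

Let $y\in\{-1,1\}$ be the label and $\lambda\in\Sigma^m$ the votes. Here $\Sigma=\{-1,0,1\}$, with $0$ an abstention, or $\Sigma=\{-1,1\}$. The joint law $\mathcal D$ of $(\lambda,y)$ is arbitrary. A *label model* is
$$p(\lambda,y)=Z^{-1}\exp\big(\mu_1^T\phi_1(\lambda,y)+\mu_2^T\phi_2(\lambda,y)\big).$$
The vector $\phi_1$ lists the accuracy factors $\lambda_jy$ and the propensity factors $\lambda_j^2$. The vector $\phi_2$ lists $M$ *dependency factors*. These are arbitrary $[-1,1]$-valued functions of $y$ and at most $r$ votes. A class-balance factor counts as one of them.

The *width* of $p$ is the largest total absolute weight of the factors involving any one LF. We write $\mathcal M(M,r,w)$ for all models of width at most $w$ with at most $M$ dependency factors, however chosen. A model is *independent* if $M=0$, *pairwise* if $r=2$, and *symmetric* if every factor is a function of $y\lambda$. All factors of Rühling Cachay et al. are pairwise and symmetric.

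The population log-likelihood and the label error are
$$L(p)=\mathbb E_{\mathcal D}\log p(\lambda),\qquad \operatorname{err}(p)=\min_{o=\pm1}\mathbb E_{\mathcal D}\,p(-oy\mid\lambda).$$
The minimum accounts for the global naming of the two classes. Chance level is $1/2$.

Let $\operatorname{Bh}(P,Q)=-\log\sum_\lambda\sqrt{P(\lambda)Q(\lambda)}$ be the Bhattacharyya distance. The *separation* of a model is
$$\Gamma(p)=\operatorname{Bh}\big(p(\cdot\mid y=1),\,p(\cdot\mid y=-1)\big).$$
For an independent model this is a sum over LFs. It is of order $m$ when a constant fraction of the LFs have a constant advantage over guessing.

## 4 Theoretical analysis

All proofs are in Appendix A.

**Bound on the label error** We compare a fitted model $\hat p$ with any reference model $p^*$ that approximates the data. The two may use different factors.

**Theorem 1.** *For all $r,w$ and $\pi_0>0$ there is $c>0$ with the following property. Suppose both classes have probability at least $\pi_0$ under $\mathcal D$. Let $p^*,\hat p\in\mathcal M(M,r,w)$ and $K,\Delta\ge0$ satisfy*
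$$\mathrm{KL}(\mathcal D\,\|\,p^*)\le K,\qquad L(\hat p)\ge L(p^*)-\Delta,$$
*and put $\Gamma=\Gamma(p^*)$. If $(K+\Delta+1)(m+M)\le c\,\Gamma^2$, then*
$$\operatorname{err}(\hat p)\le\frac{2K+\Delta+2e^{-\Gamma/4}}{\Gamma}.\tag{1}$$

No conditional independence or correlation decay is assumed. The theorem covers every fit whose likelihood is nearly that of $p^*$, including the global maximizer over any family that contains $p^*$.

Sampling error enters only through $\Delta$. Suppose that the family draws on a fixed list of $N$ factors and has $\|\mu\|_1\le wm$. With probability $1-\eta$, the empirical maximizer on $n$ points then satisfies the likelihood hypothesis with
$$\Delta= Cwm\sqrt{\log(2N/\eta)/n}.\tag{2}$$

**Bound on the generalization risk** Name the classes so that $o=1$ attains the error. Train a classifier $\hat h$ on the probabilistic labels with a loss in $[0,1]$, to within $\gamma(n)$ of the best noise-aware risk. For every classifier, the noise-aware risk and the true risk $R$ differ by at most $\operatorname{err}(\hat p)$. Hence
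$$R(\hat h)-\inf_hR(h)\le\gamma(n)+\frac{4K+2\Delta+4e^{-\Gamma/4}}{\Gamma}.$$
This does not require an exactly correct label model, or that $y$ be independent of the features given $\lambda$. Rühling Cachay et al. assume both.

**Optimality** A *method* receives the exact law of $\lambda$ and returns probabilistic labels.

**Theorem 2.** *There are constants $w_0,\gamma_0,c,C>0$ such that the following holds for all $m\ge2$, $M\ge0$ and $K\ge0$. Consider the class-balanced distributions $\mathcal D$ with $\mathrm{KL}(\mathcal D\|p^*)\le K$ for some $p^*\in\mathcal M(M,2,w_0)$ with $\Gamma(p^*)\ge\gamma_0m$. On this class:*

1. *Every method has worst-case error at least $c\min(K/m,1)$.*
2. *If $K\ge C\big(1+m^2/(m+M)\big)$, every method has worst-case error at least $1/5$, even if all LFs are known to be better than random.*

**Interpretation** Let $\varepsilon=K/m$ be the misfit per LF and $d=1+M/m$ the size of the structure per LF. For $K$ above a constant, the best worst-case error is
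$$\Theta(\varepsilon)\ \text{ if }\ \varepsilon d\le c,\qquad\qquad \text{at least }1/5\ \text{ if }\ \varepsilon d\ge C.$$
Modeling a dependency lowers $\varepsilon$ and raises $d$. It improves the guarantee while the product stays small. If the structure is exactly right, the error is exponentially small even with $cm^2$ superfluous factors. Harm comes from superfluous structure combined with residual misfit.

The width bound cannot be dropped. Let $\mathcal D=p^*$ be independent, with identical LFs that each vote with probability $a\in(0,1)$. The model $p'(\lambda,y)=p^*(\lambda,y(1-2\lambda_1^2))$ needs only $O(m)$ pairwise factors and has the same likelihood. It flips the label whenever LF 1 votes, so its error tends to $\min(a,1-a)$. Its width is of order $m$.

## 5 Deterioration caused by over-specification

Theorem 2 uses data whose label is ambiguous. We now show that maximum likelihood fails at the same threshold on data for which majority vote is almost always right.

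### 5.1 Two nearly independent distributions

Fix a distribution $\rho$ of full support on $\Sigma$ with $\rho_+>\rho_-$, where $\rho_\pm=\rho(\pm1)$. Put
$$a=\rho_++\rho_-,\qquad u=\rho_+-\rho_-,\qquad \theta=\tfrac12\log(\rho_+/\rho_-).$$
Draw independent uniform signs $y$ and $z$. Given these, let the variables $y\lambda_j$ be independent with laws $\rho+z\delta v_j$. The sign $z$ is a weak item-level effect, in the spirit of Whitehill et al. (2009). We consider two choices of $v_j$.

**Topic.** Some LFs are slightly better on one topic, and the rest on the other. Let $v_j=s_jv$ with $v(i)=\rho(i)(i-u)$. The $s_j$ are drawn once, independently, and equal $2$ with probability $1/3$ and $-1$ otherwise. Assume $3a\ne1+2u^2$. This holds at every accuracy if the LFs never abstain, or if $a\le1/3$. The *edge factor* is $\mathbb 1[\lambda_j\lambda_k=-1]$. Without abstentions it gives the usual Ising label model.

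**Length.** LFs vote slightly more often on long documents, with unchanged accuracy. Here $\Sigma=\{-1,0,1\}$ and $v_j=v$, with $v(\pm1)=\rho_\pm/a$ and $v(0)=-1$. Assume $a\neq 1/2$ and
$$\frac{\theta^2}{\cosh^2\theta-\theta\coth\theta}<\frac1{1-a}-\frac{2a}{1-2a}\log\frac{1-a}{a}.\tag{3}$$
This holds for precise LFs with low coverage. Examples are 95% accuracy at 5% coverage ($0.60<0.73$) and 90% accuracy at 1% coverage ($0.86<0.92$). The *edge factors* are the fixing, reinforcing, priority and negated factors (Appendix B).

In both cases every pair of LFs is dependent given $y$.

### 5.2 The transition to chance level

**Theorem 3.** *In either case there is $w_0=w_0(\rho)$ such that for every $w\ge w_0$ there are $c,C>0$ with the following property. Let $0<\delta\le c$ and $m\ge C\delta^{-4}$. Let $\mathcal F\subseteq\mathcal M(M,2,w)$ contain all independent models of width at most $w_0$. In the Length case, assume that the members of $\mathcal F$ are symmetric. Let $\hat p\in\mathcal F$ satisfy $L(\hat p)\ge\sup_{\mathcal F}L-c\delta^2m$.*

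1. *If $M\le cm/\delta^2$, then $\operatorname{err}(\hat p)\le e^{-cm}$.*
2. *Let $G$ be any $d$-regular graph on the LFs with $d\ge C/\delta^2$. If $\mathcal F$ contains all models of width at most $w_0$ whose dependencies are edge factors on $G$, then*
$$\operatorname{err}(\hat p)\ge\tfrac12-e^{-c\delta^4m}.$$
*In the Topic case this holds, for each $G$, with probability at least $0.9$ over $(s_j)$.*
3. *In the Length case, the maximum likelihood independent model has exactly the Bayes posterior, up to the naming of the classes.*

The independent model has misfit $K=O(\delta^2m)$, so the transition at $M\asymp m/\delta^2$ is the one that Theorem 1 predicts. Part 2 allows $\mathcal F$ to contain further pairwise factors. It therefore also covers width-constrained fitting over all pairs.

The mechanism is a phase transition. With $d$ couplings of strength about $1/d$ per LF, the votes settle into a mostly positive or a mostly negative phase. This imitates the label at a cost of only $O(m/d)$ nats. Pairwise factors cannot imitate the much weaker effect $z$, and leaving it unexplained costs $\Omega(\delta^2m)$ nats. Once $d\gg\delta^{-2}$, it is cheaper to let the couplings represent $y$ and the latent variable represent $yz$.

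## 6 Discussion and Future Work

**Discussion** The failure in Theorem 3 persists with unlimited data and exact optimization. Every accurate model in the family is worse in log-likelihood than the best one by $\Omega(\delta^2m)$ per data point. Held-out likelihood, AIC and BIC will therefore prefer a chance-level model when $n$ is large. This supports the advice of Rühling Cachay et al. to model few dependencies and to compare label models on a small labeled set.

**Future work** Our thresholds are sharp only up to constants, and the constant in Theorem 1 degrades exponentially with the width. The experiments of Rühling Cachay et al. use at most 135 LFs and sparse structures, so our results do not establish that this mechanism produced their particular numbers. Determining the constants and the behavior of local optimizers would help settle that.

## A Proofs of the theoretical analysis

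Constants $c,C$ may change from line to line. They depend only on $r,w,\pi_0,\rho$ and any displayed subscript. Entropy is denoted by $H$.

### A.1 Rigidity of models with few factors

Two models with few factors that overlap substantially must have similar log-probabilities at every configuration, including very unlikely ones. The test functions below follow the idea of interaction screening (Vuffray et al., 2016). The induction from the top degree is as in Klivans & Meka (2017). Related variance bounds for Ising models appear in Dagan et al. (2021).

**Lemma 1** (Rigidity). *Let $P\propto e^{f}$ and $Q\propto e^{f'}$ on $\Sigma^m$. Suppose each of $f,f'$ is a sum of at most $N$ terms, each depending on at most $r$ coordinates. Suppose also that, in each sum, the sup norms of the terms involving any one coordinate total at most $w$. Then*
$$\|\log(P/Q)\|_\infty^2\le CN\operatorname{Bh}(P,Q).$$

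**Proof.** Let $g=f'-f$ and $f_t=f+tg$, and let $Q_t\propto e^{f_t}$. Fix $t\in[0,1]$. Then $f_t$ obeys the same width bound. Expectations below are under $Q_t$.

Identify $\Sigma$ with the cyclic group of order $|\Sigma|$, and expand functions in the characters $\chi_\alpha$ of $\Sigma^m$. Let $|\alpha|$ be the size of the support of $\alpha$, and define
$$\|F\|_*=\sum_\alpha2^{|\alpha|}|\hat F(\alpha)|.$$
This norm is submultiplicative. A function of at most $r$ coordinates has $\|F\|_*\le6^r\|F\|_\infty$.

For $\alpha$ with support $S$ and $1\le|S|\le r$, put
$$T_\alpha(\lambda)=\frac{\overline{\chi_\alpha(\lambda)}}{|\Sigma|^{|S|}\,Q_t(\lambda_S\mid\lambda_{-S})}=\frac{\overline{\chi_\alpha(\lambda)}}{|\Sigma|^{|S|}}\sum_{x\in\Sigma^S}e^{f_t(x,\lambda_{-S})-f_t(\lambda)}.$$
Only terms meeting $S$ survive in each exponent, so the exponent has norm at most $2\cdot6^rrw$. Hence $\|T_\alpha\|_*\le C$.

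Write $\alpha'\succeq\alpha$ if $\alpha'$ agrees with $\alpha$ on $S$. Dividing by the conditional probability makes $\lambda_S$ uniform, so for every $F$,
$$\mathbb E[FT_\alpha]=\sum_{\alpha'\succeq\alpha}\hat F(\alpha')\,\mathbb E\chi_{\alpha'-\alpha}.\tag{4}$$
Each $\alpha'$ dominates $2^{|\alpha'|}$ indices. Thus $\mathbb ET_\alpha=0$ and $\sum_\alpha|\mathbb E[FT_\alpha]|\le\|F\|_*$.

For $1\le k\le r$, let $g_k=\sum_{|\alpha|=k}|\hat g(\alpha)|$. Let $T=\sum\omega_\alpha T_\alpha$, summed over $|\alpha|=k$ with $\hat g(\alpha)\ne0$, where $\omega_\alpha=|\hat g(\alpha)|/\hat g(\alpha)$. There are at most $2\cdot3^rN$ summands. Taking $F=\overline{T_\alpha}$ for each of them gives $\mathbb E|T|^2\le CN$. By (4) and Cauchy–Schwarz,
$$g_k-2^r\sum_{l>k}g_l\le|\mathbb E[gT]|\le\sqrt{CN\operatorname{Var}_{Q_t}g}.$$
Downward induction on $k$ gives $\sum_{k\ge1}g_k\le C\sqrt{N\operatorname{Var}_{Q_t}g}$.

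The function $\log(Q/P)$ equals $g$ plus a constant, and zero lies between its minimum and maximum. Its sup norm is therefore at most $2\sum_{k\ge1}g_k$. Finally, $\psi(t)=\log\sum e^{f_t}$ has $\psi''(t)=\operatorname{Var}_{Q_t}g$, and
$$\operatorname{Bh}(P,Q)=\tfrac12\psi(0)+\tfrac12\psi(1)-\psi(\tfrac12)\ge\tfrac18\min_{t\in[0,1]}\psi''(t).\qquad\blacksquare$$

### A.2 Proof of the bound on the label error

**Proof of Theorem 1.** Let $b$ denote the fitted label. Define three laws of $(\lambda,y,b)$:
$$\Pi=\mathcal D(\lambda,y)\hat p(b\mid\lambda),\qquad \Pi_1=p^*(\lambda,y)\hat p(b\mid\lambda),\qquad \Pi_2=\hat p(\lambda,b)\mathcal D(y\mid\lambda).$$
Then $\mathrm{KL}(\Pi\|\Pi_1)\le K$. Also $\mathrm{KL}(\Pi\|\Pi_2)$ is the divergence between the $\lambda$-marginals of $\mathcal D$ and $\hat p$, which is at most $K+\Delta$.

The measure $\nu=\sqrt{\Pi_1\Pi_2}$ has mass at most $1$, and $\mathbb E_\Pi\log(\Pi/\nu)\le K+\Delta/2$. Jensen's inequality applied to $e^{x\mathbb 1_E}\nu/\Pi$ gives, for every event $E$ and $x\ge0$,
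$$x\,\Pi(E)\le K+\Delta/2+\log\big(1+e^x\nu(E)\big).\tag{5}$$
Let $P^*_y$ and $\hat P_b$ be the class-conditional laws of the two models. Summing over $\lambda$,
$$\nu(y,b)\le\sqrt{p^*(y)\hat p(b)}\;e^{-\operatorname{Bh}(P_y^*,\hat P_b)}.\tag{6}$$

For each $y$, choose $b(y)$ with $\Pi(y,b(y))\ge\pi_0/2$. Apply (5) to this event, with $x$ equal to the left side of (7). By (6), $e^x\nu(E)\le1$, so
$$\operatorname{Bh}(P_y^*,\hat P_{b(y)})+\tfrac12\log\frac1{\hat p(b(y))}\le\frac2{\pi_0}(K+\Delta+1).\tag{7}$$
Lemma 1, with $N=2m+M$, now gives
$$\|\log(P_y^*/\hat P_{b(y)})\|_\infty\le C\sqrt{(m+M)(K+\Delta+1)}.\tag{8}$$
For small enough $c$, the right side is at most $\Gamma/2$.

If $b(1)=b(-1)$, then $P_1^*\ge e^{-\Gamma}P_{-1}^*$ pointwise. This gives $\Gamma\le\Gamma/2$, which is impossible. So $b(y)=oy$ for some sign $o$.

By (8), $\hat P_{-oy}\le e^{\Gamma/2}P^*_{-y}$, and hence $\operatorname{Bh}(P_y^*,\hat P_{-oy})\ge3\Gamma/4$. For $E=\{b\ne oy\}$, inequality (6) and Cauchy–Schwarz give $\nu(E)\le e^{-3\Gamma/4}$. Taking $x=\Gamma/2$ in (5) proves (1). $\blacksquare$

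**Proof of (2).** Write
$$\log p(\lambda)+\log Z=\mu^T\phi(\lambda,1)+\log\big(1+e^{\mu^T(\phi(\lambda,-1)-\phi(\lambda,1))}\big).$$
The right side is within $wm$ of $\log2$, and $x\mapsto\log(1+e^x)$ is $1$-Lipschitz. By contraction and the standard bound for $\ell_1$ balls, these functions have Rademacher complexity at most $Cwm\sqrt{\log(2N)/n}$. The term $\log Z$ cancels between the empirical and population likelihoods. Symmetrization and McDiarmid's inequality then bound their difference uniformly by half of (2). $\blacksquare$

### A.3 A model with two phases

Fix $\rho$ as in Section 5.1 and a $d$-regular graph $G$ with $d\ge1$. Let $W$ be its adjacency matrix divided by $d$. Sums over $j,k$ run over ordered pairs, so $\sum W_{jk}=m$.

For a law $q$ on $\Sigma$ and a sign $\sigma$, put $q^{[\sigma]}(i)=q(\sigma i)$. We call $\rho$ and $\bar\rho=\rho^{[-1]}$ the two *phases*. On vectors $e\in\mathbb R^\Sigma$ with zero sum, we use the inner product $\langle e,e'\rangle=\sum_ie(i)e'(i)/\rho(i)$. On $m$-tuples of such vectors we sum over coordinates. A function evaluated at distributions means its expectation under their product.

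Set $\beta=2\theta/u$. Set $\kappa=\log(\rho_+/\rho(0))+\beta\rho_-$ if abstention is allowed, and $\kappa=0$ otherwise. Consider the following soft form of the interaction of Widom & Rowlinson (1970):
$$f_0(\xi)=\kappa\sum_j\xi_j^2-\frac\beta2\sum_{j,k}W_{jk}\mathbb 1[\xi_j\xi_k=-1].$$
For a product law $q=(q_j)$ we have $f_0(q)+\sum_jH(q_j)=\sum W_{jk}\Psi(q_j,q_k)$, where
$$2\Psi(q,q')=H(q)+H(q')+\kappa(q_++q_-+q'_++q'_-)-\beta(q_+q'_-+q_-q'_+).$$
Define the self-adjoint operator $J$ by $\langle e,Je'\rangle=\beta(e_+e'_-+e_-e'_+)$. By Cauchy–Schwarz,
$$\|J\|\le\beta\sqrt{\rho_+\rho_-}=\theta/\sinh\theta<1.$$
So the quadratic form $\mathcal A(e,e')=\frac12\|e\|^2+\frac12\|e'\|^2+\langle e,Je'\rangle$ is positive definite.

**Lemma 2** (Two phases). *The maximum $\Psi^*$ of $\Psi$ is attained exactly at $(\rho,\rho)$ and $(\bar\rho,\bar\rho)$. Moreover,*
$$\Psi(\rho+e,\rho+e')=\Psi^*-\tfrac12\mathcal A(e,e')+O(\|e\|^3+\|e'\|^3).$$

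**Proof.** We first maximize $\Psi(q,q)$. Entropy has infinite slope at the boundary, so a maximizer is an interior stationary point. Write $x=q_++q_-$ and $t=\frac12\log(q_+/q_-)$. Stationarity at fixed $x$ reads $2t=\beta x\tanh t$. If $t\neq0$, this gives $x=x(t):=2t\coth t/\beta$, which increases with $|t|$. If $t=0$, the second-order condition gives $\beta x\le2$.

Without abstention, $x=1$ and $\beta=2\theta\coth\theta>2$. Hence $|t|=\theta$.

With abstention, the stationarity equations are $\log(q_\pm/q(0))=\kappa-\beta q_\mp$, and $\rho$ solves them. Averaging the two gives
$$e^\kappa=\frac{x\,e^{\beta x/2}}{2(1-x)\cosh t}.$$
For $t\ne0$, the right side equals $\zeta(|t|)$, where
$$\zeta(t)=\frac1{\beta(1-x(t))}\cdot\frac{t\,e^{t\coth t}}{\sinh t}.$$
The last factor has logarithmic derivative $1/t-t/\sinh^2t>0$. So $\zeta$ is strictly increasing while $x(t)<1$, and $|t|=\theta$. For $t=0$, the bound $x\le2/\beta$ would give $e^\kappa\le\zeta(0+)<\zeta(\theta)=e^\kappa$. Thus the diagonal maximizers are $\rho$ and $\bar\rho$.

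Now take any pair $(q,q')$, and let $X=(q_+-q_+')(q_--q_-')$. We have
$$\Psi(q,q)+\Psi(q',q')-2\Psi(q,q')=-\beta X.$$
If $X\le0$, then $\Psi(q,q')$ is at most the diagonal maximum. Equality requires $q,q'\in\{\rho,\bar\rho\}$ and $X=0$, so $q=q'$.

The case $X>0$ occurs only with abstention. Let $\tilde q$ and $\tilde q'$ put masses $(q_+,q_-')$ and $(q_+',q_-)$ on $(1,-1)$. Their masses at $0$ lie strictly between $q(0)$ and $q'(0)$ and have the same sum. All other terms match, so strict concavity of $-x\log x$ gives $\Psi(\tilde q,\tilde q)+\Psi(\tilde q',\tilde q')>2\Psi(q,q')$.

The expansion is Taylor's theorem at an interior maximum. $\blacksquare$

Let $\operatorname{dist}(q)=\min_\sigma\|q^{[\sigma]}-\rho\|$. We need a mean-field approximation with error $O(m/d)$. Basak & Mukherjee (2017) give error $o(m)$ as $d\to\infty$, and Deb & Mukherjee (2020) give $O(m/d)$ for Ising models with a constant field. The next lemma allows general interactions in exchange for a small additional term. Its proof uses the random-order chain rule of Radhakrishnan (1997).

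**Lemma 3** (Mean-field bound). *Let $f(\xi)=\sum W_{jk}f_{jk}(\xi_j,\xi_k)$ with $|f_{jk}|\le C$. For every $\eta>0$,*
$$\log\sum_\xi e^{f(\xi)}\le\max_{q}\Big\{f(q)+\sum_jH(q_j)+\eta\sum_j\operatorname{dist}(q_j)^2\Big\}+C_\eta\frac md,$$
*where the maximum is over product laws.*

**Proof.** Draw $\xi$ with probability proportional to $e^f$. The left side equals $\mathbb Ef(\xi)+H(\xi)$. Let $q_j$ be the conditional law of $\xi_j$ given the other coordinates. It is the softmax of an average of $d$ bounded vectors, one for each neighbor of $j$.

*Energy.* For an edge $(j,k)$, let $q_j'$ be $q_j$ computed with $\xi_k$ set to $1$. Then $\|q_j'-q_j\|\le C/d$, and $q_j'$ does not depend on $\xi_k$. Conditioning twice,
$$\mathbb Ef_{jk}(\xi_j,\xi_k)=\mathbb Ef_{jk}(q_j,\xi_k)=\mathbb Ef_{jk}(q_j',q_k)+O(1/d)=\mathbb Ef_{jk}(q_j,q_k)+O(1/d).$$
So $\mathbb Ef(\xi)=\mathbb Ef(q)+O(m/d)$.

*Entropy.* Apply the chain rule in a uniformly random order, and drop the conditioning on non-neighbors. This gives
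$$H(\xi)\le\sum_j\frac1{d+1}\sum_{i=0}^dH(\xi_j\mid S_i,\xi_{S_i}),$$
where $S_i$ is a uniform $i$-subset of the neighbors of $j$, independent of $\xi$. If $\tilde q$ is a law determined by $(S_i,\xi_{S_i})$ with entries at least $c$, then
$$H(\xi_j\mid S_i,\xi_{S_i})-\mathbb EH(q_j)\le\mathbb E\,\mathrm{KL}(q_j\|\tilde q)\le C\,\mathbb E\|q_j-\tilde q\|^2.$$

For $i\ge1$ we use two choices of $\tilde q$. The first is the softmax $\hat q$ of the average over $S_i$. Hoeffding's inequality for sampling without replacement gives $\mathbb E\|\hat q-q_j\|^4\le C/i^2$.

The second is the phase nearest to $\hat q$. When $\operatorname{dist}(q_j)$ and $\|\hat q-q_j\|$ are both below a small constant, it is also the phase nearest to $q_j$. So in all cases
$$\|\tilde q-q_j\|^2\le C\operatorname{dist}(q_j)^2+C\|\hat q-q_j\|^4.$$

Let $\varepsilon_j=\mathbb E\operatorname{dist}(q_j)^2$. The better of the two choices bounds the excess entropy by
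$$C\min(i^{-1},\,\varepsilon_j+i^{-2})\le C\big(i^{-2}+\sqrt{\varepsilon_j/i}\big).$$
For $i=0$ the excess is at most $\log3$. The average over $i$ is at most $C/d+C\sqrt{\varepsilon_j/d}\le C_\eta/d+\eta\varepsilon_j$. Add the energy estimate and bound the expectation over $q$ by the maximum. $\blacksquare$

We now displace the two phases in opposite ways. Let $V=\sum W_{jk}V_{jk}(\xi_j,\xi_k)$, where
$$|V_{jk}|\le C,\qquad V_{jk}(-\xi_j,-\xi_k)=-V_{jk}(\xi_j,\xi_k),\qquad V_{jk}(\rho,\rho)=0.\tag{9}$$
Let $\mathbf g$ be the gradient of $q\mapsto V(q)$ at $(\rho,\dots,\rho)$. Define $(\mathbf A\mathbf e)_j=e_j+\sum_kW_{jk}Je_k$, so that
$$\langle\mathbf e,\mathbf A\mathbf e\rangle=\sum W_{jk}\mathcal A(e_j,e_k).$$
Since $\|J\|<1$ and $W$ is doubly stochastic, the Neumann series bounds $\mathbf A^{-1}$ both in the Hilbert norm and in the norm $\max_j\|e_j\|$. In particular, $\mathbf v^\circ=\mathbf A^{-1}\mathbf g$ has bounded entries.

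**Lemma 4** (Displaced phases). *Let $Q\propto e^{f_0+\delta V}$ and $\mathbf v=(v_j)$ with $\|v_j\|\le C$. For every $\eta>0$, all $0\le\delta\le c_\eta$ and both signs $z$,*
$$\mathrm{KL}\Big(\bigotimes_j(\rho+z\delta v_j)^{[z]}\,\Big\|\,Q\Big)\le\frac{\delta^2}2\big\langle\mathbf v-\mathbf v^\circ,\mathbf A(\mathbf v-\mathbf v^\circ)\big\rangle+\eta\delta^2m+C_\eta\frac md.$$

**Proof.** Write any product law as $q_j=(\rho+\sigma_je_j)^{[\sigma_j]}$, with $\|e_j\|=\operatorname{dist}(q_j)$. Put $D_{jk}=\Psi^*-\Psi(q_j,q_k)$. Lemma 2 and compactness give
$$D_{jk}\ge c\big(\|e_j\|^2+\|e_k\|^2+\mathbb 1[\sigma_j\ne\sigma_k]\big).\tag{10}$$
It follows that
$$\mathcal A(e_j,e_k)\le2D_{jk}+CD_{jk}^{3/2},\qquad V_{jk}(q_j,q_k)=\nabla V_{jk}(\rho,\rho)\cdot(e_j,e_k)+O(D_{jk}).$$
If $\sigma_j=\sigma_k$, these come from Lemma 2 and (9). Otherwise they hold because $D_{jk}\ge c$.

The first estimate gives $\sqrt{\mathcal A(e_j,e_k)}\le\sqrt{2D_{jk}}+CD_{jk}$. Summing the second gives $V(q)\le\langle\mathbf A\mathbf v^\circ,\mathbf e\rangle+C\sum W_{jk}D_{jk}$. Cauchy–Schwarz for $\mathcal A$ on each edge then yields
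$$V(q)\le\sum W_{jk}\Big(\sqrt{2D_{jk}\,\mathcal A(v_j^\circ,v_k^\circ)}+CD_{jk}\Big).$$

Let $Z_Q$ be the normalizer of $Q$. Apply Lemma 3 with a small $\eta'$, use (10), and maximize over each $D_{jk}\ge0$ separately:
$$\log Z_Q\le m\Psi^*+\frac{\delta^2\langle\mathbf v^\circ,\mathbf A\mathbf v^\circ\rangle}{2(1-C\delta-C\eta')}+C_{\eta'}\frac md.$$
At $q_j=(\rho+z\delta v_j)^{[z]}$, Lemma 2 and (9) give
$$f_0(q)+\delta V(q)+\sum_jH(q_j)=m\Psi^*-\frac{\delta^2}2\langle\mathbf v,\mathbf A\mathbf v\rangle+\delta^2\langle\mathbf A\mathbf v^\circ,\mathbf v\rangle+O(\delta^3m).$$
The divergence is $\log Z_Q$ minus this quantity. Since $\langle\mathbf v^\circ,\mathbf A\mathbf v^\circ\rangle\le Cm$, taking $\eta'$ and $c_\eta$ small completes the proof. $\blacksquare$

### A.4 Proof of optimality

**Proof of Theorem 2.** Fix any $\rho$ as above.

*Part 1.* Start from the independent model $p^*$ with $y\lambda_j\sim\rho$. Flip the label independently with probability $\pi=\min\{1/2,\,K/(2\theta um)\}$. By convexity, the resulting law satisfies
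$$\mathrm{KL}(\mathcal D\|p^*)\le\pi m\,\mathrm{KL}(\bar\rho\|\rho)=2\theta um\pi\le K.$$
Its posterior always lies in $[\pi,1-\pi]$, so every method has error at least $\pi$.

*Part 2.* Let $y_1,y_2$ be uniform signs that agree with probability $3/5$. Split the LFs into two halves of size at least $\lfloor m/2\rfloor$. Given $(y_1,y_2)$, let the votes be independent, with $y_i\lambda_j\sim\rho$ in half $i$. Let $\mathcal D_i$ be the law of $(\lambda,y_i)$.

The two laws have the same $\lambda$-marginal, and every LF is better than random under both. For any signs $o_1,o_2$, the labels $o_1y_1$ and $o_2y_2$ differ with probability at least $2/5$. So every method has error at least $1/5$ on one of the two laws.

It remains to show that both lie in the class. Let $k=\lfloor\min(M/m,m/2)\rfloor$. If $k\ge2$, partition each half into cliques with sizes in $[k,2k)$. This uses at most $mk\le M$ edges.

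To approximate $\mathcal D_1$, use the independent model on the first half. On each clique of the second half, use the law proportional to $e^{f_0}$, independently of everything else. This model has bounded width and separation $\lfloor m/2\rfloor\operatorname{Bh}(\rho,\bar\rho)$.

By Lemma 4 with $\delta=0$, each clique contributes at most $C$ to the divergence, for either value of $y_2$. By convexity the total is at most $Cm/k$. If $k\le1$, use the uniform law on the second half instead, at cost at most $m\log3$. In both cases the cost is at most $C(1+m^2/(m+M))$. The same argument applies to $\mathcal D_2$. $\blacksquare$

### A.5 Proof of the transition to chance level

Let $P_{yz}$ be the law of $\lambda$ given $(y,z)$. For a label model $p$ and a law $P$ on $\Sigma^m$, the cost of assigning $P$ to class $b$ is
$$\operatorname{cost}(P,b)=\mathbb E_P\log\frac{P(\lambda)}{p(\lambda,b)}\ge0.$$
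The next lemma shows that assigning both values of $z$ to the same class is expensive on every graph.

**Lemma 5** (Cost of the true label). *Fix $t\ne0$ such that every $\rho+tv_j$ is a distribution. For $\delta\le c_t$, every pairwise model $p$ and all $y,b$,*
$$\frac12\sum_z\operatorname{cost}(P_{yz},b)\ge\delta^2\sum_j\Big(\frac{\|v_j\|^2}2-\frac{\mathrm{KL}(\rho+tv_j\|\rho)}{t^2}\Big)-C_t\delta^4m.$$

**Proof.** Let $P^x$ be the product law of $\lambda$ with $y\lambda_j\sim\rho+xv_j$. Put $I(x)=\sum_j\mathrm{KL}(\rho+xv_j\|\rho)$. Because $p$ is pairwise,
$$\operatorname{cost}(P^x,b)-I(x)=\mathbb E_{P^x}\log\frac{P^0(\lambda)}{p(\lambda,b)}$$
is a polynomial in $x$ of degree at most two.

Let $X$ equal $t$ with probability $\delta^2/(t^2+\delta^2)$, and $-\delta^2/t$ otherwise. Then $X$ and $z\delta$ have the same first two moments, so the polynomial has the same mean under both. Since costs are nonnegative,
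$$\frac12\sum_z\operatorname{cost}(P_{yz},b)\ge\frac{I(\delta)+I(-\delta)}2-\frac{\delta^2}{t^2}I(t)-I(-\delta^2/t).$$
The first term on the right is $\frac{\delta^2}2\sum_j\|v_j\|^2+O(\delta^4m)$, and $I(-\delta^2/t)\le C_t\delta^4m$. $\blacksquare$

**Proof of Theorem 3, part 2.** We find constants $\ell_{\rm flip}<\ell_{\rm true}$, a number $t$ and a function $V$ such that the sum over $j$ in Lemma 5 is at least $\ell_{\rm true}m$, while
$$\tfrac12\langle\mathbf v-\mathbf v^\circ,\mathbf A(\mathbf v-\mathbf v^\circ)\rangle\le\ell_{\rm flip}\,m+Cm/d.\tag{11}$$

*The Topic case.* We have $\mathbb Es_j=0$ and $\mathbb Es_j^2=\mathbb Es_j^3=2$, so $\mathbb E\|Ws\|_2^2=2m/d$. By the Markov and Chebyshev inequalities, with probability at least $0.9$,
$$\|Ws\|_2^2\le40m/d\qquad\text{and}\qquad\sum_js_j^3\ge m.$$
Taylor expansion gives $\mathrm{KL}(\rho+xv\|\rho)=\frac{x^2}2\|v\|^2-\frac{x^3}6\tau+O(x^4)$, where
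$$\tau=\sum_i\rho(i)(i-u)^3=u(1-3a+2u^2)\ne0.$$
A small fixed $t$ with the sign of $\tau$ therefore gives $\ell_{\rm true}=t\tau/12>0$.

Take $V_{jk}=\frac12(s_j-s_k)(\xi_j-\xi_k)$, which satisfies (9). Then $V=\sum_j(s-Ws)_j\xi_j$ consists of accuracy factors only, and $\mathbf g_j=(s-Ws)_jv$. Hence
$$(\mathbf A\mathbf v-\mathbf g)_j=(Ws)_j(v+Jv).$$
Since $\mathbf A^{-1}$ is bounded, (11) holds with $\ell_{\rm flip}=0$.

*The Length case.* Take $t=1-2a$, so that $\rho+tv$ has coverage $1-a$. Then
$$2\ell_{\rm true}=\frac1{a(1-a)}-\frac2{1-2a}\log\frac{1-a}a.$$
Take $V_{jk}=\omega\,\xi_j(\xi_k^2-a)$ with $\omega\in\mathbb R$. This satisfies (9), and $\langle\mathbf g,\mathbf e\rangle=\omega u\sum_k(e_k(1)+e_k(-1))$.

All entries of $\mathbf v^\circ$ equal one vector $v^\circ$. Let $e^\star$ have entries $(1,-1,0)$ at $(1,-1,0)$. As $\omega$ varies, $v^\circ$ runs over the line orthogonal to $e^\star$ in the inner product $\langle\cdot,(\mathrm{Id}+J)\cdot\rangle$. The space is two-dimensional, so the best $\omega$ gives (11) with
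$$2\ell_{\rm flip}=\frac{\langle v,(\mathrm{Id}+J)e^\star\rangle^2}{\langle e^\star,(\mathrm{Id}+J)e^\star\rangle}=\frac{(2\theta/a)^2}{1/\rho_++1/\rho_--2\beta}=\frac{\theta^2}{a(\cosh^2\theta-\theta\coth\theta)}.$$
Condition (3) says exactly that $\ell_{\rm flip}<\ell_{\rm true}$.

*Comparing likelihoods.* Let $\eta=(\ell_{\rm true}-\ell_{\rm flip})/8$, and define
$$\Lambda(p)=\frac14\sum_{y,z}\mathbb E_{P_{yz}}\log\frac{P_{yz}(\lambda)}{p(\lambda)}.$$
This is a constant minus $L(p)$.

Let $p^\dagger(\lambda,b)=\frac12Q(b\lambda)$, with $Q$ as in Lemma 4. It uses only accuracy, propensity and edge factors; for the Length case see Appendix B. Its edge weights are $O(1/d)$, so its width is at most some $w_0(\rho)$. Thus $p^\dagger\in\mathcal F$.

Under $P_{yz}$, the vector $yz\lambda$ has the product law in Lemma 4. Use $p^\dagger(\lambda)\ge p^\dagger(\lambda,yz)$, Lemma 4 with $\eta/2$, inequality (11), and $m>d\ge C/\delta^2$. This gives
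$$\Lambda(p^\dagger)\le(\ell_{\rm flip}+\eta)\delta^2m.$$
For $c\le\eta$, it follows that $\Lambda(\hat p)\le(\ell_{\rm flip}+2\eta)\delta^2m$.

From here on, costs refer to $\hat p$. Its log-odds $h(\lambda)=\log(\hat p(\lambda,1)/\hat p(\lambda,-1))$ change by at most $4w$ when one vote changes. By Efron–Stein, $h$ has standard deviation at most $2w\sqrt m$ under each $P_{yz}$. Using $\hat p(\lambda)\le2\max_b\hat p(\lambda,b)$,
$$\mathbb E_{P_{yz}}\log\hat p(\lambda)\le\max_b\mathbb E_{P_{yz}}\log\hat p(\lambda,b)+w\sqrt m+\log2.$$
Since $m\ge C\delta^{-4}$, we obtain
$$\frac14\sum_{y,z}\min_b\operatorname{cost}(P_{yz},b)\le(\ell_{\rm flip}+3\eta)\delta^2m.$$
Therefore, for each $y$,
$$\frac12\sum_z\min_b\operatorname{cost}(P_{yz},b)\le(\ell_{\rm flip}+6\eta)\delta^2m.\tag{12}$$
In the Topic case this uses $\ell_{\rm flip}=0$ and nonnegativity of costs. In the Length case, symmetry makes the two values of $y$ contribute equally.

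*Each class is split in half.* Fix $y$, and let $b_z$ minimize $\operatorname{cost}(P_{yz},\cdot)$. For small $\delta$, Lemma 5 gives
$$\frac12\sum_{z'}\operatorname{cost}(P_{yz'},b_{-z})\ge(\ell_{\rm true}-\eta)\delta^2m.$$
Subtracting (12),
$$\operatorname{cost}(P_{yz},b_{-z})-\operatorname{cost}(P_{yz},b_z)\ge2\eta\delta^2m.$$
Thus $b_{-z}=-b_z$ and $\mathbb E_{P_{yz}}[b_zh]\ge2\eta\delta^2m$.

By McDiarmid's inequality, $b_zh\ge\eta\delta^2m$ except with probability $e^{-\eta^2\delta^4m/(8w^2)}$. Hence $\mathbb E_{P_{yz}}\hat p(b_z\mid\lambda)\ge1-2e^{-c\delta^4m}$. Within each true class, each fitted label therefore has probability at least $\frac12-e^{-c\delta^4m}$. $\blacksquare$

**Proof of Theorem 3, part 1.** Let $p^*$ be the independent model with $y\lambda_j\sim\rho$, and enlarge $w_0$ so that $p^*\in\mathcal F$. Its separation is $m\operatorname{Bh}(\rho,\bar\rho)$. Convexity and $\mathrm{KL}\le\chi^2$ give
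$$\mathrm{KL}(\mathcal D\|p^*)\le\delta^2\sum_j\|v_j\|^2\le C\delta^2m.$$
With $\Delta=\delta^2m\ge1$, we have $(K+\Delta+1)(m+M)\le C(\delta^2+\delta^2M/m)\,m^2$. The factor multiplying $m^2$ is as small as we wish when the constant $c$ of the theorem is small.

So the proof of Theorem 1 applies. By (7) and (8), for some sign $o$, the function $oh$ is uniformly within $\theta um/2$ of $2\theta\sum_j\lambda_j$, the log-odds of $p^*$. By Hoeffding's inequality, $y\sum_j\lambda_j\ge um/2$ except with probability $e^{-u^2m/32}$. On that event $oyh\ge\theta um/2$. Hence
$$\operatorname{err}(\hat p)\le e^{-u^2m/32}+e^{-\theta um/2}\le e^{-cm}.\qquad\blacksquare$$

**Proof of Theorem 3, part 3.** In the Length case, the abstention pattern is independent of $y$. Given the pattern and $y$, the votes cast are independent, and $y\lambda_j$ has mean $\tanh\theta$. So the Bayes log-odds are $2\theta\sum_j\lambda_j$.

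Parametrize an independent model by its coverages $a_j$ and accuracy weights $\theta_j$. Its log-likelihood is the sum of a term for the pattern and a term for the votes given the pattern. The first depends only on $(a_j)$ and is maximized at $a_j=a$. The second depends only on $(\theta_j)$ and is maximized at $\theta_j=\theta$, where the conditional law is exact.

Every maximizer must reproduce that conditional law. This forces $\tanh\theta_j\tanh\theta_k=\tanh^2\theta$ for all $j\ne k$. As $m\ge3$, either every $\theta_j$ equals $\theta$ or every $\theta_j$ equals $-\theta$. $\blacksquare$

## B Factor Definitions

Let $R_j=\mathbb 1[\lambda_j=y]$ and $E_j=\mathbb 1[\lambda_j=-y]$ indicate a right and an erroneous vote. The fixing and reinforcing factors are due to Ratner et al. (2016), and the priority and negated factors to Rühling Cachay et al. (2021). In the form given by the latter, they are
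$$\begin{aligned}
\phi^{\rm Fix}_{jk}&=E_jR_k-(1-\lambda_j^2)\lambda_k^2, &\qquad \phi^{\rm Pri}_{jk}&=E_jR_k-R_jE_k,\\
\phi^{\rm Rei}_{jk}&=R_jR_k-(1-\lambda_j^2)\lambda_k^2, & \phi^{\rm Neg}_{jk}&=E_jR_k-R_jE_k-R_jR_k-E_jE_k.
\end{aligned}$$
Modulo propensity factors, the coefficient vectors of $\phi^{\rm Fix},\phi^{\rm Rei},\phi^{\rm Pri},\phi^{\rm Neg}$ in the basis $(R_jR_k,\,R_jE_k,\,E_jR_k,\,E_jE_k)$ are
$$(1,1,2,1),\qquad(2,1,1,1),\qquad(0,-1,1,0),\qquad(-1,-1,1,-1).$$
These are linearly independent. Together with constants and the accuracy and propensity factors, the four factors therefore span every function of $(y\lambda_j,y\lambda_k)$. The coefficients are bounded by a constant times the sup norm of the function, which gives the representation of $p^\dagger$ used in Appendix A.5.
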